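# Exactly Unbiased and Efficient Evaluation after Collaborative Adaptive Labeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Model evaluation often draws on cheap, imperfect *silver labels* and costly expert *gold labels*, collected by an algorithm that revisits one pool of instances over several stages. Known estimators for such data are unbiased and asymptotically normal, but need not be efficient. The obstacle is that the best weight for an early label depends on later labeling decisions, which themselves depend on that label.

We remove this obstacle without changing how the labels are collected. We show that an exactly independent pilot sample can be recovered from the finished experiment, and we rerun the labeling algorithm on it to forecast the later decisions. The resulting estimator is exactly unbiased at every sample size, under every design with overlap. If the labeling probabilities converge, at any rate, it attains the semiparametric efficiency bound. No model for the gold or silver labels has to be correct. Knowledge of the design is necessary: every universally unbiased estimator that reads only the labeling log can lose a variance factor of $1/(18\sqrt\varepsilon)$ under overlap $\varepsilon$.

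## 1. Introduction

### 1.1. Motivation and Our Contributions

Expert labels define the quantities by which ML and AI systems are judged, but budgets allow few of them. The manuscript *Collaborative Adaptive Labeling with Imperfect Labelers and Selective Expert Escalation* (Anonymous), which we call the CAL paper, lets each instance gather silver labels before it is possibly sent to an expert. Its main inferential result, Proposition 5.7, states that an augmented inverse propensity weighted (AIPW) estimator of the mean gold label is unbiased. It also states asymptotic normality when the fitted base models converge.

That result leaves two gaps. It does not say how small the variance could be, and its estimator weights all stages equally however informative they are. Its normality proof also treats instances as independent, although refitting and the shared budget couple them. We close both gaps through three contributions.

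First, we construct a new post-hoc estimator in Section 4. Its main ingredient is a *retrospective pilot*: a subsample selected after labeling that behaves exactly as if it had been collected beforehand.

Second, we prove in Section 5.1 that this estimator is exactly unbiased and, under stability, asymptotically normal with an explicit variance $V^*$. The proof accounts for the dependence between instances. It also gives an interval with finite-sample coverage when stability fails.

Third, we show in Section 5.2 that $V^*$ is optimal. We also show that universally unbiased estimators based only on the log, including the CAL estimator, can exceed it by an arbitrarily large factor.

### 1.2. Related Literature

**Inference from a revisited pool.** The closest work is Kluger & Bates (2026). They prove asymptotic normality for M-estimators under gold-only multiwave sampling, assuming overlap and convergence of the labeling rules at any rate. They combine waves with prespecified weights. Farquhar et al. (2021), Ashouritaklimi et al. (2026) and Wu et al. (2026) average conditionally unbiased per-round estimators when one instance is labeled per round. Our target is narrower than general M-estimation, but we obtain exact unbiasedness together with the smallest possible asymptotic variance.

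**Efficiency in adaptive experiments.** Cook et al. (2023), Li & Owen (2023) and Li & Simchi-Levi (2026) study efficiency when each unit is assigned once. Li and Owen show that pooling batches dominates averaging batch estimates. Their feasible estimator requires folds separated during the experiment and $n^{-1/4}$ rates. We need neither. For a fixed design, $V^*$ is an instance of the missing-data efficiency theory of Robins et al. (1994).

**Techniques.** The retrospective pilot adapts the splitting of Nummelin (1978), in the after-the-fact form of Mykland et al. (1995), to whole labeling paths of interacting instances. Dudík et al. (2012) use rejection sampling to replay adaptive policies on logged data. Kluger and Bates also compare the experiment with an independent one. Romano & Wolf (2000) combine finite-sample coverage with efficient length for i.i.d. data.

## 2. Problem Setup

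Fix the number of stages $T$. The pool consists of i.i.d. vectors $W_i=(X_i,\omega_i)\sim P$, $i=1,\dots,n$. Here $X_i$ lies in a standard Borel space and
$$\omega_i=(Y_i,Z_{i,1},\dots,Z_{i,T})\in\Omega=\{0,1\}^{T+1}.$$
The gold label is $Y_i$, and $Z_{i,m}$ is the answer that the $m$-th silver query would return. The target is $\mu=\mathbb E[Y]$. We write $p(x)=\mathbb P(Y=1\mid X=x)$.

The model consists of all $P$ whose conditional laws $P_x$ of $\omega$ given $X=x$ lie in a set $\mathcal Q$. Every result holds for either of two choices:

- $\mathcal Q$ is the set of laws invariant under permutations of the silver labels, as in the CAL paper's anonymous crowd;
- $\mathcal Q$ is the set of all laws on $\Omega$.

In both cases silver labels may be biased and correlated.

Historical data and training seeds form a random element $\xi$, independent of the pool. Its law is fixed, and we assume no relation between that law and $P$.

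## 3. Collaborative Adaptive Labeling

A *design* specifies a labeling algorithm for each pool size. At stage $t$, it uses $\xi$, the covariates, and all earlier actions and labels to compute a probability vector $\pi_{i,t}$ for each instance. The actions $A_{i,t}\in\{\mathsf G,\mathsf S,\mathsf N\}$, meaning gold, one more silver label, or nothing, are drawn independently from these vectors.

An instance is *active* until it receives gold, and takes $\mathsf N$ afterwards. Its *state* $H_{i,t}$ consists of $X_i$ and the silver labels received before stage $t$. The analyst can run the design, with the same $\xi$, on any pool of size at most $n$.

**Assumption 3.1 (Overlap).** There is a known $\varepsilon\in(0,1/2]$ such that $\pi_{i,t}(\mathsf G),\pi_{i,t}(\mathsf S)\ge\varepsilon$ for every pool size, history and active instance.

A *rule* $g$ is a measurable family of action probabilities $g_t(\cdot\mid x,z)$ that depend only on the stage and state and obey the same lower bound. With $\|\cdot\|$ denoting total variation distance, put
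$$d_{i,t}(\pi,g)=\mathbf 1\{i\text{ is active at stage }t\}\,\|\pi_{i,t}-g_t(\cdot\mid H_{i,t})\|.$$

**Assumption 3.2 (Stability at $P$).** For some unknown rule $g$, $\;n^{-1}\sum_{i,t}d_{i,t}(\pi,g)\to0$ in probability.

The softmax design of the CAL paper is a special case. It has costs $c_s\le c_g$, and computes gold and silver utilities in $[-1/c_s,1/c_s]$ from the state and the fitted parameters. Let $(q_{\mathsf G},q_{\mathsf S})$ be their softmax at temperature $\tau$. Let $\tilde u_i$ and $\tilde c_i$ be the $q$-averages of the utilities and costs. With stage budget $B_t$, an active instance is selected with probability
$$\min\Big\{1,\ \frac{B_t\,e^{\tilde u_i/\tau}}{\sum_{l\text{ active}}e^{\tilde u_l/\tau}\,\tilde c_l}\Big\},\tag{1}$$
and its action is then drawn from $q$.

**Lemma 3.3 (Softmax design).** *Suppose each $B_t/n$ converges and is bounded below by a known $b>0$. Suppose the utilities are continuous in a finite-dimensional parameter. Then Assumption 3.1 holds. If the parameters fitted at each stage converge in probability to constants, as in Assumption 5.6 of the CAL paper, then Assumption 3.2 holds.*

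The designs of Kluger & Bates (2026) are also covered. Treat a decision not to label as a silver query that returns an independent coin. Their Assumptions 2 and 4(i)–(ii) then imply ours.

## 4. Statistical Post-Hoc Evaluation

### 4.1. Statistical Challenges

**Weights depend on the future.** A first-stage gold label should count for less if many similar instances will receive gold later. Reading this from the log creates bias, because the later probabilities depend on that label.

**Ordinary sample splitting fails.** Labels in one fold affect which labels are collected in the others. Folds formed after the experiment are therefore dependent.

### 4.2. Warm-up: A Fixed Labeling Rule

The final *record* $O_i$ lists the labels obtained for instance $i$, without their timing. It is either a silver string of length at most $T$, or a silver string of length at most $T-1$ together with a gold label. We identify a record $o$ with the set of $\omega\in\Omega$ that agree with it. Let $\mathcal O$ be the finite set of records.

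Under a rule $g$, an instance with covariate $x$ and labels $\omega\in o$ ends with record $o$ with a probability $g_x(o)$. This probability is the same for all $\omega\in o$. Define the unbiased single-instance scores and their smallest second moment by
$$\Phi(g_x)=\Big\{\varphi\in\mathbb R^{\mathcal O}:\ \sum_oQ(o)g_x(o)\varphi(o)=Q(y=1)\ \text{ for all }Q\in\mathcal Q\Big\},$$
$$v(Q,g_x)=\inf_{\varphi\in\Phi(g_x)}\sum_oQ(o)g_x(o)\varphi(o)^2.\tag{2}$$
For the limiting rule $g$ of Assumption 3.2, our benchmark is
$$V^*=\mathbb E\,v(P_X,g_X)-\mu^2.$$

For example, suppose the total probability $\gamma(x)$ of receiving gold does not depend on the instance's labels. The score $p(x)+\mathbf 1\{\text{gold}\}(y-p(x))/\gamma(x)$ is then feasible, so
$$V^*\le\operatorname{Var}p(X)+\mathbb E\Big[\frac{p(X)(1-p(X))}{\gamma(X)}\Big].\tag{3}$$

**Lemma 4.1 (Optimal scores).** *There is a computable $K=K(T,\mathcal Q,\varepsilon)$ such that, for all $Q\in\mathcal Q$, all $x$ and all rules $g,g'$:*

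1. *Problem (2) has a minimizer with $\max_o|\varphi(o)|\le K$, and $v(Q,g_x)\ge Q(y=1)$.*
2. *$|v(Q,g_x)-v(Q,g'_x)|\le K^2\sum_oQ(o)|g_x(o)-g'_x(o)|$.*
3. *If $Q$ has full support, there is $f:\Omega\to\mathbb R$ with $fQ\in\operatorname{span}\mathcal Q$ such that $o\mapsto\mathbb E_Q[f\mid o]$ is a minimizer, $\mathbb E_Qf=Q(y=1)$, and $\mathbb E_Q[fy]=v(Q,g_x)$. It can be chosen measurably in $(Q,g_x)$.*

### 4.3. Proposed Estimator

The construction has three steps and buys no additional labels.

**Step 1: Recover a pilot.** Consider the two action paths of length $T$
$$c^0=(\mathsf S,\dots,\mathsf S,\mathsf S),\qquad c^1=(\mathsf S,\dots,\mathsf S,\mathsf G).$$
Let $\Pi_{i,t}=\prod_{s\le t}\pi_{i,s}(A_{i,s})$. Put $\eta_1=0$ and $\eta_i=\varepsilon^T/(4\sqrt n)$ for $i\ge2$. If instance $i$ followed $c^j$, flag it as a *pilot of type $j$* with probability $\eta_i/\Pi_{i,T}$, using an independent coin. Let $R$ collect the flags, let $I$ be the set of unflagged instances, and let $k=|I|\ge1$.

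For an action string $a_{1:t}$, let $b(a_{1:t})\in\{0,1,2\}$ count the paths among $c^0,c^1$ that begin with it. Define
$$\tilde\pi_{i,t}(a)=\frac{\Pi_{i,t-1}\pi_{i,t}(a)-\eta_i\,b(A_{i,<t}\,a)}{\Pi_{i,t-1}-\eta_i\,b(A_{i,<t})}.\tag{4}$$

**Lemma 4.2 (Retrospective pilot).** *Under Assumption 3.1, the flags are independent of one another and of $(\xi,W_1,\dots,W_n)$. Instance $i$ has each type with probability $\eta_i$. Given $(\xi,W_1,\dots,W_n,R)$ and the earlier actions, the stage-$t$ actions in $I$ are independent with laws $\tilde\pi_{i,t}$. Moreover, $\tilde\pi_{i,t}\ge(1-\frac1{2\sqrt n})\pi_{i,t}$.*

**Step 2: Forecast the labels and the design.** Fix nested finite partitions of the covariate space that generate its $\sigma$-field, the $n$-th having at most $n^{1/4}$ cells. Let $\hat P_x(o)$ be the frequency of $\omega\in o$ among pilots in the cell of $x$. Use type 0 for records with $T$ silver labels and type 1 for all other records. An empty frequency is $0$.

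Next, run the design with fresh action draws on the pool of type-1 pilots. Their known labels answer every query in stages $1,\dots,T-1$, so this replay yields action probabilities for all $T$ stages. Let $\hat g_t(\cdot\mid x,z)$ be the average stage-$t$ probability vector over active replayed instances in the cell of $x$ with silver string $z$. If there are none, put probability $1/2$ on each of $\mathsf G$ and $\mathsf S$. Then $\hat g$ is a rule. Set
$$\hat\varphi_x=\arg\min\Big\{\sum_o\big(\hat P_x(o)\hat g_x(o)+n^{-1}\big)\varphi(o)^2:\ \varphi\in\Phi(\hat g_x),\ \max_o|\varphi(o)|\le K\Big\}.\tag{5}$$

**Step 3: Correct for forecast error.** Imagine an instance with full data $w=(x,\omega)$ that takes actions $a_{1:t}$ and then follows $\hat g$. For its final record $O$, put
$$F_t^1(w,a_{1:t})=\mathbb E[\hat\varphi_x(O)\mathbf 1\{\text{gold}\}],\qquad F_t^0(w,a_{1:t})=\mathbb E[\hat\varphi_x(O)\mathbf 1\{\text{no gold}\}].$$
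For $i\in I$ active at stage $t$, define
$$\Delta^j_{i,t}=\sum_a\big(\tilde\pi_{i,t}(a)-\hat g_t(a\mid H_{i,t})\big)F^j_t(W_i,A_{i,<t}\,a),\qquad J^j_{i,t:s}=\prod_{r=t}^s\frac{\mathbf 1\{A_{i,r}=c^j_r\}}{\tilde\pi_{i,r}(c^j_r)}.$$
The product is zero if any indicator is zero. Both quantities are zero if $i$ is inactive at stage $t$. The estimator and its variance estimate are
$$\psi_i=\hat\varphi_{X_i}(O_i)-\sum_{t=1}^T\sum_{j=0}^1J^j_{i,t:T}\,\Delta^j_{i,t},\qquad\hat\mu=\frac1k\sum_{i\in I}\psi_i,\qquad\hat\sigma^2=\frac1k\sum_{i\in I}(\psi_i-\hat\mu)^2.$$

Each $\psi_i$ is observable. Suppose $i$ has $m$ silver labels before stage $t$. Then $\Delta^1_{i,t}$ needs only $Y_i$ and the first $m+T-t$ silver labels, which are observed when $J^1_{i,t:T}\ne0$. Likewise, $\Delta^0_{i,t}$ needs only the first $m+T-t+1$ silver labels, which are observed when $J^0_{i,t:T}\ne0$.

## 5. Theoretical Investigation

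Section 5.1 gives the guarantees for $\hat\mu$, and Section 5.2 gives the lower bounds. All proofs are in the appendix.

### 5.1. Statistical Properties of the Post-Hoc Estimator

**Theorem 5.1 (Exact unbiasedness with variance $V^*$).** *Let Assumption 3.1 hold, and let $P$ be any law in the model.*

1. *For every $n$, $\ \mathbb E\hat\mu=\mu$.*
2. *If Assumption 3.2 also holds, then*
$$n\operatorname{Var}(\hat\mu)\to V^*,\qquad\hat\sigma^2\xrightarrow{p}V^*,\qquad\sqrt n(\hat\mu-\mu)\Rightarrow\mathcal N(0,V^*).$$
*If in addition $0<\mu<1$, then $\sqrt n(\hat\mu-\mu)/\hat\sigma\Rightarrow\mathcal N(0,1)$.*

By Lemma 3.3, the theorem applies to the softmax design. It requires no smoothness of $P_x$, no convergence rate, and no correct base model.

Coverage can be secured without stability. Define the observable discrepancy and the constant
$$\bar d=\frac1{kT}\sum_{i\in I}\sum_td_{i,t}(\tilde\pi,\hat g)\in[0,1],\qquad C_0=4KT(2/\varepsilon)^T.$$

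**Proposition 5.2 (Finite-sample coverage).** *Fix $0<\beta<\alpha<1$, let $z=z_{1-(\alpha-\beta)/2}$ be the standard normal quantile, and put*
$$\ell_n=\frac1{\sqrt k}\Big[z\hat\sigma+\frac{5C_0(1+z)}\beta\big(\bar d^{\,1/4}+k^{-1/2}\big)\Big].$$
*Under Assumption 3.1, $\mathbb P(|\hat\mu-\mu|\le\ell_n)\ge1-\alpha$ for every $n$ and every $P$ in the model. Under Assumption 3.2 as well, $\sqrt n\,\ell_n\xrightarrow{p}z\sqrt{V^*}$.*

### 5.2. Optimality and Comparison

The procedures in the next result may know the design and use extra randomization.

**Proposition 5.3 (Efficiency bound).** *Let Assumptions 3.1 and 3.2 hold, and suppose $P_X$ almost surely has full support on $\Omega$.*

1. *Estimators $\tilde\mu_n$ that are unbiased throughout the model satisfy $\liminf_n n\operatorname{Var}_P(\tilde\mu_n)\ge V^*$.*
2. *Suppose intervals have coverage at least $1-\alpha$ throughout the model, and $\sqrt n$ times their half-length converges in $P$-probability to a constant $\ell$. Then $\ell\ge z_{1-\alpha/2}\sqrt{V^*}$.*

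Thus $\hat\mu$ is asymptotically at least as precise as every unbiased competitor, including the CAL estimator.

For a mean, the variance in equation (12) of Kluger & Bates (2026) can be written as
$$\operatorname{Var}(Y)+\mathbb E[(w(X)-1)(Y-r(X))^2].$$
Here $r$ is affine in the proxy, $w=\sum_tc_t^2/\gamma_t$, the $c_t$ are wave weights summing to one, and $\gamma_t(x)$ is the limiting probability of being first labeled in wave $t$. The bound (3) is the same expression with $r=p$ and $w=1/\sum_t\gamma_t$. By Cauchy–Schwarz, this $w$ is strictly smaller wherever $(\gamma_t(x))_t$ is not proportional to $(c_t)_t$.

No other way of processing the log closes the gap. Call an estimator *log-based* if it is one fixed function of the covariates, actions, observed labels, logged probabilities, and independent inputs such as $\xi$. Call it *universally unbiased* if it is unbiased throughout the model under every design satisfying Assumption 3.1. Both CAL estimators have these properties once their fitting procedure is fixed.

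**Proposition 5.4 (The log is not enough).** *Let $T=2$ and $\varepsilon\le1/4$. There are a law $P$ with full support and two nonadaptive designs with equal expected stage costs such that, for every $n$, every universally unbiased log-based estimator satisfies*
$$n\operatorname{Var}_P(\tilde\mu)\ge\frac{V^*}{18\sqrt\varepsilon}$$
*under at least one of the two designs.*

Under both designs, our estimator has $n\operatorname{Var}(\hat\mu)/V^*\to1$.

### 5.3. Scope

Efficiency is asymptotic, with $T$ and $\varepsilon$ fixed. The pilot has about $\varepsilon^T\sqrt n/2$ instances and $C_0$ is large, so we claim no gain at a particular sample size, and we report no experiments. Theorem 5.1(1) and the coverage guarantee remain valid for any other $\hat P$ and rule $\hat g$ built from $\xi$ and the pilot.

Greedy designs violate overlap and are not covered. Assuming a correct noise model, or a link between the historical data and $P$, could lower the efficiency bound.

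## References

Anonymous. Collaborative adaptive labeling with imperfect labelers and selective expert escalation. Manuscript under review at ICML.

Ashouritaklimi, K., Kilian, V., Huang, D., Rainforth, T., and Caron, F. Prediction-powered active testing. arXiv:2607.08347, 2026.

Cook, T., Mishler, A., and Ramdas, A. Semiparametric efficient inference in adaptive experiments. arXiv:2311.18274, 2023.

Dudík, M., Erhan, D., Langford, J., and Li, L. Sample-efficient nonstationary policy evaluation for contextual bandits. *UAI*, 2012.

Farquhar, S., Gal, Y., and Rainforth, T. On statistical bias in active learning: How and when to fix it. *ICLR*, 2021.

Goldstein, L. Bounds on the constant in the mean central limit theorem. *Annals of Probability*, 38, 2010.

Kluger, D. M. and Bates, S. M-estimation under two-phase multiwave sampling with applications to prediction-powered inference. arXiv:2602.16933, 2026.

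Li, H. H. and Owen, A. B. Double machine learning and design in batch adaptive experiments. arXiv:2309.15297, 2023.

Li, J. and Simchi-Levi, D. Semiparametric efficiency in sequential experiments: Characterization and design via average propensity. arXiv:2606.31190, 2026.

McLeish, D. L. Dependent central limit theorems and invariance principles. *Annals of Probability*, 2, 1974.

Mykland, P., Tierney, L., and Yu, B. Regeneration in Markov chain samplers. *JASA*, 90, 1995.

Nummelin, E. A splitting technique for Harris recurrent Markov chains. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 43, 1978.

Robins, J. M., Rotnitzky, A., and Zhao, L. P. Estimation of regression coefficients when some regressors are not always observed. *JASA*, 89, 1994.

Romano, J. P. and Wolf, M. Finite sample nonparametric inference and large sample efficiency. *Annals of Statistics*, 28, 2000.

Stewart, G. W. On scaled projections and pseudoinverses. *Linear Algebra and its Applications*, 112, 1989.

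van der Vaart, A. W. and Wellner, J. A. *Weak Convergence and Empirical Processes*. Springer, 1996.

Wu, S., Nair, Y., Maechler, A., and Candès, E. J. Pro-active inference. arXiv:2610.34681, 2026.

## A. Proofs

We repeatedly use the following **shadow coupling**. Condition on the full data. Suppose actions are drawn independently at each stage from probabilities $\pi_{i,t}$ determined by the past, and let $g$ be a rule.

Give each instance a shadow that has the same $W_i$ and follows $g$. While their paths agree, couple their next actions maximally. After they first differ, or *split*, draw their actions independently. Draw these pairs independently across instances.

This leaves the law of the actual experiment unchanged. Each shadow's transition law depends only on its own data and past, so the shadows are i.i.d. when the $W_i$ are. Given the joint past, instance $i$ splits at stage $t$ with probability at most $d_{i,t}(\pi,g)$.

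### A.1. Proof of Lemma 3.3

Put $a=e^{-2/(c_s\tau)}$. Then $q_{\mathsf G},q_{\mathsf S}\ge a/2$, and (1) is at least $\min\{1,ab/c_g\}$. This gives overlap.

Let $h(x,z;\vartheta)$ be bounded and continuous in $\vartheta$, and let $\hat\vartheta\xrightarrow{p}\vartheta^*$. Then
$$n^{-1}\sum_i\max_z|h(X_i,z;\hat\vartheta)-h(X_i,z;\vartheta^*)|\xrightarrow{p}0.\tag{6}$$
To see this, bound each term by its supremum over a ball around $\vartheta^*$ and apply the law of large numbers. Then shrink the ball using dominated convergence.

Suppose stability holds for the stages before $t$, which is vacuous for $t=1$. By the shadow coupling, the stage-$t$ states and activity indicators agree with i.i.d. ones outside a fraction $o_p(1)$ of instances. By (6), the denominator of (1), divided by $n$, converges to a constant. The constant is positive because a shadow is active with probability at least $\varepsilon^T$.

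Substitute this constant and the limits of $B_t/n$ and $\hat\vartheta$ into the action probabilities to define $g_t$. Another use of (6) gives stability at stage $t$. ∎

### A.2. Proof of Lemma 4.1

We drop the subscript $x$. Every gold record and every record with $T$ silver labels has $g(o)\ge\varepsilon^T$. The set $\Phi(g)$ is nonempty: take $y/g(o)$ on gold records without silver labels, and zero elsewhere.

If $fQ\in\operatorname{span}\mathcal Q$ and $\varphi\in\Phi(g)$, then $\sum_oQ(o)g(o)\varphi(o)\mathbb E_Q[f\mid o]=\mathbb E_Q[fy]$. The inequality $a^2\ge2ab-b^2$ therefore gives
$$v(Q,g)\ge2\mathbb E_Q[fy]-\sum_oQ(o)g(o)\,\mathbb E_Q[f\mid o]^2.\tag{7}$$
Take $f=y$ and use $\sum_og(o)\mathbf 1\{\omega\in o\}=1$. This yields $v(Q,g)\ge Q(y=1)$.

**Full support.** A nonnegative quadratic attains its minimum on an affine space. The Lagrange conditions give $\nu\in\operatorname{span}\mathcal Q$ such that the minimizer is $\varphi(o)=\nu(o)/Q(o)$ wherever $g(o)>0$. Define $\varphi$ by this formula on the other records too, and put $f=\nu/Q$.

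The constraint applied to $Q$ gives $\mathbb E_Qf=Q(y=1)$. Applied to $\nu$, it gives $\mathbb E_Q[fy]=v(Q,g)$. The conditions on $\nu$ form a linear system whose minimum-norm solution is Borel in $(Q,g)$. This proves part 3.

We next bound $\varphi$, using a form of the boundedness of scaled projections (Stewart, 1989). The vector $u=g\varphi$ lies in
$$U=\Big\{u:\ \sum_oQ'(o)u(o)=Q'(y=1)\text{ for all }Q'\in\mathcal Q\Big\},$$
which depends on neither $Q$ nor $g$. Requiring each coordinate to be nonnegative, nonpositive or zero gives finitely many pointed polyhedra inside $U$. Let $\kappa$ be the largest absolute coordinate of their vertices, and set $K=\kappa\varepsilon^{-T}$.

In the polyhedron given by the signs of $u$, write $u=\bar u+r$. Here $\bar u$ is a convex combination of vertices and $r$ is a recession direction. Both respect these signs, so $|\bar u(o)|\le|u(o)|$, with a strict inequality somewhere if $r\ne0$. Since $u$ minimizes $\sum_{g(o)>0}Q(o)u(o)^2/g(o)$, we have $r=0$.

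Hence $|\varphi|\le K$ on gold records and on records with $T$ silver labels. Any other record is the disjoint union of two gold records, and $\nu/Q$ there is an average of their values. So $|\varphi|\le K$ everywhere.

Applying (7) to $g'$ with this $f$ gives
$$v(Q,g')\ge v(Q,g)-K^2\sum_oQ(o)|g(o)-g'(o)|.$$
Symmetry proves part 2.

**General $Q$.** Mix $Q$ with a vanishing amount of the uniform law, which lies in $\mathcal Q$. Any limit point of the bounded minimizers is feasible. It is optimal for $Q$, by comparison with each fixed feasible score. The optimal values therefore converge, and parts 1 and 2 pass to the limit. ∎

### A.3. Proof of Lemma 4.2

A prefix with $b>0$ has path probability at least $\varepsilon^T$, while $\eta_ib\le\varepsilon^T/(2\sqrt n)$. This shows that (4) is well defined and gives the stated lower bound. The identity $\sum_ab(a_{<t}\,a)=b(a_{<t})$ shows that (4) sums to one.

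Fix $(\xi,W_1,\dots,W_n)$. An action array $a$ has probability $\prod_i\Pi_{i,T}$, where each stage-$t$ probability vector is a function of the array before stage $t$. Multiply by the conditional probability of the flags.

A type-$j$ pilot then contributes $\eta_i\mathbf 1\{a_i=c^j\}$. An unflagged instance contributes
$$\Pi_{i,T}-\eta_ib(a_i)=(1-2\eta_i)\prod_t\tilde\pi_{i,t}(a_{i,t}),$$
because (4) telescopes. The joint probability is therefore
$$\Big[\prod_{i\notin I}\eta_i\prod_{i\in I}(1-2\eta_i)\Big]\ \prod_{t=1}^T\Big[\prod_{i\notin I}\mathbf 1\{a_{i,t}=c_t^{R_i}\}\prod_{i\in I}\tilde\pi_{i,t}(a_{i,t})\Big].$$
Each stage factor is a probability kernel given the earlier stages. Summing over stages $T,T-1,\dots,1$ shows that the first bracket is the law of $R$. It does not involve $(\xi,W_1,\dots,W_n)$. The remaining product is the claimed conditional law. ∎

### A.4. Proof of Theorem 5.1

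Let $\mathcal P$ be generated by $\xi$, $R$, the pilots' full data and the replay randomness. Write $\mathbb E'$ for expectation given $\mathcal P$. The objects $I,\hat g,\hat\varphi$ are $\mathcal P$-measurable. By Lemma 4.2, given $\mathcal P$, the $W_i$ for $i\in I$ are i.i.d. from $P$ and are labeled according to $\tilde\pi$.

Couple them to shadows that follow $\hat g$, with actions $A_i^*$ and records $O_i^*$. Given $\mathcal P$, the variables $\varphi_i^*=\hat\varphi_{X_i}(O_i^*)$ are i.i.d. and bounded by $K$. Their mean is $\mu$, because $\hat\varphi_x\in\Phi(\hat g_x)$. Let $\sigma^2$ be their conditional variance and $\bar\varphi^*$ their average.

Let $\mathcal G_s$ be generated by $\mathcal P$, all full data, and both sets of actions through stage $s$.

#### A.4.1. Unbiasedness

Put $F_s=F_s^0+F_s^1$ and
$$\mathcal E_{i,s}=F_s(W_i,A_{i,\le s})-F_s(W_i,A^*_{i,\le s})-\sum_{t\le s}\sum_jJ^j_{i,t:s}\Delta^j_{i,t}.$$
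Given $\mathcal G_{s-1}$, the first term has expected increment $\Delta^0_{i,s}+\Delta^1_{i,s}$, and the second has expected increment zero.

Each $\Delta^j_{i,t}$ is $\mathcal G_{t-1}$-measurable. For an instance active at $t\le s$,
$$\mathbb E[J^j_{i,t:s}\mid\mathcal G_{s-1}]=J^j_{i,t:s-1},$$
where an empty product is one. Indeed, if the right side is nonzero, the instance is still active and $\tilde\pi_{i,s}(c^j_s)\ge\varepsilon/2$. The double sum thus also has expected increment $\Delta^0_{i,s}+\Delta^1_{i,s}$.

Hence $\mathcal E_{i,s}$ is a martingale with $\mathcal E_{i,0}=0$ and $\mathcal E_{i,T}=\psi_i-\varphi_i^*$. It follows that $\mathbb E'\psi_i=\mu$, and so $\mathbb E\hat\mu=\mu$.

#### A.4.2. Comparison with the Independent Sum

We claim that for every $u\in[0,1]$,
$$\max\Big\{\mathbb E'\Big[\Big(\sum_{i\in I}\mathcal E_{i,T}\Big)^2;\ \bar d\le u\Big],\ \mathbb E'\Big[\sum_{i\in I}\mathcal E_{i,T}^2;\ \bar d\le u\Big]\Big\}\le C_0^2\,k\,\mathbb E'\min(u,\bar d).\tag{8}$$

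Let $D_{i,s}=\sum_{t\le s}d_{i,t}(\tilde\pi,\hat g)\le T$. Since $|F_t^0|+|F_t^1|\le K$ and $J^j_{i,t:s}\le(2/\varepsilon)^T$,
$$|\mathcal E_{i,s}|\le2K\mathbf 1\{i\text{ has split by }s\}+2K(2/\varepsilon)^TD_{i,s}.$$
Let $\varrho$ be the largest $s\in\{0,\dots,T\}$ with $\sum_iD_{i,s}\le kTu$. The event $\{\varrho\ge s\}$ lies in $\mathcal G_{s-1}$. The conditional probability that $i$ splits by stage $\varrho$ is therefore at most $\mathbb E'D_{i,\varrho}$. Consequently,
$$\mathbb E'\mathcal E_{i,\varrho}^2\le16K^2(2/\varepsilon)^{2T}\,T\,\mathbb E'D_{i,\varrho}.$$

At each stage, the increments for different instances are conditionally independent and centered. The stopped martingales are thus orthogonal. Finally, $\sum_iD_{i,\varrho}\le kT\min(u,\bar d)$, and $\varrho=T$ on $\{\bar d\le u\}$. This proves (8).

#### A.4.3. Consistency of the Forecasts

Now assume stability. Let $r_m$ be the mean of $m^{-1}\sum_{i,t}d_{i,t}(\pi,g)$ in a run of size $m$. Then $r_m\to0$ by bounded convergence. Each pilot size, divided by $\sqrt n$, tends in probability to $\varepsilon^T/4$. Also $n/k\to1$ in $L^1$, because $k\ge1$ and $\mathbb P(k<n/2)$ is exponentially small.

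**Labels.** Condition on $R$, and let $m\ge1$ be the size of the relevant pilot. A cell of probability $q$ that contains $M$ pilots has expected frequency error at most $\sqrt{2/(M+1)}$. Moreover, $\mathbb E(M+1)^{-1}\le1/(mq)$. Weighting by $q$ and summing over cells bounds the sampling error by $\sqrt{2n^{1/4}/m}$. The cell averages of $P_x(o)$ converge to $P_x(o)$ in $L^1$ by martingale convergence. Hence, for a fresh covariate $X$,
$$\mathbb E'\sum_o|\hat P_X(o)-P_X(o)|\xrightarrow{p}0.\tag{9}$$

**Design.** Given $R$, the replay is distributed as a run of size $m$, the number of type-1 pilots. Couple it to shadows following $g$. The expected fraction that split is at most $r_m$.

Fix $t$. Let $\lambda_t$ be the sub-probability law of the state of an active instance under $g$. Let $\hat\lambda_t$ be its empirical counterpart in the replay, normalized by $m$. Cells and silver strings divide the states into at most $L=2^Tn^{1/4}$ blocks.

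Let $\bar g_t$ be the $\lambda_t$-average of $g_t$ on each block, and any probability vector on null blocks. Martingale convergence gives $a_n:=\int\|\bar g_t-g_t\|\,d\lambda_t\to0$. By convexity,
$$\int\|\hat g_t-\bar g_t\|\,d\hat\lambda_t\le\frac1m\sum_id_{i,t}(\pi,g)+\int\|g_t-\bar g_t\|\,d\hat\lambda_t,$$
where the sum is over the replay. The right side has mean at most $2r_m+a_n$.

The integrand on the left is constant on blocks and at most one. Replacing $\hat\lambda_t$ by $\lambda_t$ thus costs at most $\sum_{\text{blocks}}|\hat\lambda_t-\lambda_t|$. By the coupling and Cauchy–Schwarz, this has mean at most $2r_m+\sqrt{L/m}$. Averaging over $R$ gives
$$\mathbb E\int\|\hat g_t-g_t\|\,d\lambda_t\to0.\tag{10}$$

**Discrepancy.** Lemma 4.2 gives $d_{i,t}(\tilde\pi,g)\le d_{i,t}(\pi,g)+n^{-1/2}$. Given $\mathcal P$, couple the instances in $I$ to shadows following $g$. Then
$$\mathbb E\,\frac1n\sum_{i\in I\text{ active}}\|\hat g_t-g_t\|(H_{i,t})\le r_n+Tn^{-1/2}+\mathbb E\int\|\hat g_t-g_t\|\,d\lambda_t\to0.$$
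The triangle inequality yields $\bar d\xrightarrow{p}0$, and hence $\mathbb E'\bar d\xrightarrow{p}0$.

#### A.4.4. Variance and Asymptotic Normality

Compare (5) with a bounded minimizer for $(P_x,\hat g_x)$. This gives
$$0\le\sum_oP_x(o)\hat g_x(o)\hat\varphi_x(o)^2-v(P_x,\hat g_x)\le2K^2\sum_o|\hat P_x(o)-P_x(o)|+\frac{K^2|\mathcal O|}n.$$
Coupling one instance that follows $g$ to a shadow that follows $\hat g$ gives
$$\mathbb E'\sum_oP_X(o)|\hat g_X(o)-g_X(o)|\le2\sum_t\int\|\hat g_t-g_t\|\,d\lambda_t.$$
Together with (9), (10) and Lemma 4.1(2), these bounds imply $\sigma^2\xrightarrow{p}V^*$.

By (8) with $u=1$,
$$k\,\mathbb E'(\hat\mu-\bar\varphi^*)^2\le C_0^2\,\mathbb E'\bar d\xrightarrow{p}0.$$
So $k\,\mathbb E'(\hat\mu-\mu)^2$ is bounded and tends to $V^*$ in probability. Since $n/k\to1$ in $L^1$, we obtain $n\operatorname{Var}(\hat\mu)\to V^*$.

Goldstein (2010) shows that the Wasserstein-1 distance between a standardized sum of $k$ i.i.d. variables and $\mathcal N(0,1)$ is at most their standardized third absolute moment divided by $\sqrt k$. Hence, on an enlarged space, there is a variable $N_0$, standard normal given $\mathcal P$, with
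$$\mathbb E'\big|\sqrt k(\bar\varphi^*-\mu)-\sigma N_0\big|\le2K/\sqrt k.\tag{11}$$
This is trivial if $\sigma=0$. Asymptotic normality follows.

Let $\sigma_*^2=k^{-1}\sum_i(\varphi_i^*-\bar\varphi^*)^2$ and $s_*^2=k^{-1}\sum_i(\varphi_i^*-\mu)^2$. We have $|\sigma_*-s_*|\le|\bar\varphi^*-\mu|$, whose conditional mean is at most $K/\sqrt k$. If $\sigma>0$, then $\mathbb E'|s_*-\sigma|\le\mathbb E'|s_*^2-\sigma^2|/\sigma\le2K/\sqrt k$. If $\sigma=0$, then $s_*=0$. These bounds and the triangle inequality for sample standard deviations give
$$\mathbb E'|\sigma_*-\sigma|\le\frac{3K}{\sqrt k},\qquad|\hat\sigma-\sigma_*|\le\Big(\frac1k\sum_i\mathcal E_{i,T}^2\Big)^{1/2}.\tag{12}$$
By (8), $\hat\sigma^2\xrightarrow{p}V^*$. Lemma 4.1(1) gives $V^*\ge\mu(1-\mu)$, so Slutsky's theorem completes the proof. ∎

### A.5. Proof of Proposition 5.2

The bounds (8), (11) and (12) do not use stability. Put
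$$\Gamma_1=\big|\sqrt k(\bar\varphi^*-\mu)-\sigma N_0\big|+z|\sigma_*-\sigma|,\qquad\Gamma_2=\frac{|\sum_i\mathcal E_{i,T}|}{\sqrt k}+z\Big(\frac1k\sum_i\mathcal E_{i,T}^2\Big)^{1/2}.$$
The event $|N_0|\le z$ has probability $1-\alpha+\beta$. On this event,
$$\sqrt k\,|\hat\mu-\mu|\le z\hat\sigma+\Gamma_1+\Gamma_2.$$

We have $\mathbb E'\Gamma_1\le3K(1+z)/\sqrt k$ and $\mathbb E'[\Gamma_2;\bar d\le u]\le C_0(1+z)\sqrt u$. In particular, $\Gamma_2=0$ almost surely on $\{\bar d=0\}$. Splitting into the events $16^{-j-1}<\bar d\le16^{-j}$ gives
$$\mathbb E'\frac{\Gamma_1+\Gamma_2}{\bar d^{\,1/4}+k^{-1/2}}\le(1+z)\Big(3K+C_0\sum_{j\ge0}2^{j+1}4^{-j}\Big)\le5C_0(1+z).$$
Markov's inequality at level $\beta$ proves coverage. The limit of $\sqrt n\,\ell_n$ follows from Sections A.4.3 and A.4.4. ∎

### A.6. Proof of Proposition 5.3

**Step 1: A submodel.** Take $f_x$ from Lemma 4.1(3), applied to $(P_x,g_x)$. Let $B=\{x:\max_\omega|f_x(\omega)|\le M\}$ and
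$$s(x,\omega)=f_x(\omega)\mathbf 1_B(x)-\mathbb E[p(X)\mathbf 1_B(X)],\qquad\bar s(x,o)=\mathbb E[s\mid X=x,\ \omega\in o].$$
The function $s$ is bounded and centered. It is symmetric in the silver labels when $\mathcal Q$ requires this. Thus $dP^h=(1+hs)\,dP$ lies in the model for small $|h|$. Its mean gold label is $\mu+hc$, where $c=\mathbb E[sY]$.

Let $\mathcal I$ be the mean of $\bar s(X,O)^2$ under the rule $g$. By Lemma 4.1(3),
$$c=\mathbb E[v(P_X,g_X)\mathbf 1_B]-\mu\,\mathbb E[p\mathbf 1_B],\qquad\mathcal I=\mathbb E[v(P_X,g_X)\mathbf 1_B]-(\mathbb E[p\mathbf 1_B])^2.$$
Both tend to $V^*>0$ as $M\to\infty$. It suffices to prove the bounds with $c^2/\mathcal I$ in place of $V^*$.

**Step 2: The likelihood.** Given $\xi$ and the covariates, the probability of the observed actions and records is $\prod_iP_{X_i}(O_i)$ times design factors that do not involve $P$. The likelihood ratio of $P^h$ to $P$ is therefore $\prod_i(1+h\bar s(X_i,O_i))$, with score $S_n=\sum_i\bar s(X_i,O_i)$.

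Reveal the covariates one at a time. Then reveal the actions and labels stage by stage, one instance at a time. The same factorization shows that, given what has been revealed, the $\omega_i$ are independent and each is conditioned only on its own covariate and current record. Hence $S_n$ is a sum of $n(T+1)$ bounded martingale differences, each determined by one instance's data and path.

By the shadow coupling, the sum of their squares divided by $n$ converges in $L^1$ to its mean under $g$, which is $\mathcal I$. Likewise $n^{-1}\sum_i\bar s(X_i,O_i)^2\xrightarrow{p}\mathcal I$. In particular, $\mathbb ES_n^2/n\to\mathcal I$.

**Step 3: Unbiased estimators.** The likelihood ratio is a polynomial in $h$ with bounded coefficients. Differentiating the unbiasedness identity gives $\mathbb E[\tilde\mu_nS_n]=c$. Since $\mathbb ES_n=0$, Cauchy–Schwarz proves part 1.

**Step 4: Intervals.** The row sums of a martingale difference array are asymptotically $\mathcal N(0,\mathcal I)$ if its entries are bounded by constants tending to zero and its sum of squares tends to $\mathcal I$ in probability (McLeish, 1974). Thus $S_n/\sqrt n\Rightarrow\mathcal N(0,\mathcal I)$. The log likelihood ratio of $P^{h/\sqrt n}$ is $hS_n/\sqrt n-h^2\mathcal I/2+o_p(1)$.

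Under this expansion, the local asymptotic minimax theorem (van der Vaart & Wellner, 1996, Theorem 3.11.5) states that, for all estimators $m_n$ and all $a>0$,
$$\sup_{H\text{ finite}}\liminf_n\max_{h\in H}\ \mathbb P^{h/\sqrt n}\big(|\sqrt n(m_n-\mu)-hc|>a\big)\ge\mathbb P\big(|\mathcal N(0,c^2/\mathcal I)|>a\big).$$
Take $m_n$ to be the interval's midpoint and $a>\ell$. By contiguity, the scaled half-length tends to $\ell$ under each $P^{h/\sqrt n}$. Coverage then bounds the left side by $\alpha$. Letting $a\downarrow\ell$ proves part 2. ∎

### A.7. Proof of Proposition 5.4

Let $X$ be a fair bit, and let the silver labels be fair bits independent of everything else. Set $p(1)=\varepsilon$ and $p(0)=\theta$. The law $P$ has $\theta=1/2$.

Put $a=\sqrt\varepsilon\le1/2$. Both designs request gold at stage 1 with probability $a$. At stage 2, design $j\in\{0,1\}$ requests gold with probability $1/2$ if $X=j$, and with probability $\varepsilon$ otherwise. Active instances that do not receive gold receive silver. The expected stage costs agree, and (3) gives
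$$V_0^*\le\frac1{16}+\frac14+\frac a2\le\frac9{16},\qquad V_1^*\le\frac1{16}+\frac1{8a}+\varepsilon\le\frac9{32a}.$$

Let $e$ be one of the finitely many possible outcomes through stage 1, including the covariates. The design that uses design 1 after $e$ and design 0 otherwise satisfies Assumption 3.1. Unbiasedness under it and under design 0 forces
$$\mathbb E_0[\tilde\mu\mid e]=\mathbb E_1[\tilde\mu\mid e].\tag{13}$$

Let $S^{(t)}$ be the sum of $4(Y_i-\frac12)$ over instances with $X_i=0$ that receive gold at stage $t$. Under design $j$, these two variables are centered and orthogonal. Their second moments are $2na$ and $2n(1-a)b_j$, where $b_0=1/2$ and $b_1=\varepsilon$.

Differentiating unbiasedness in $\theta$ gives $\mathbb E_j[\tilde\mu(S^{(1)}+S^{(2)})]=1/2$. By (13), the number $w=\mathbb E_j[\tilde\mu S^{(1)}]$ does not depend on $j$. Bessel's inequality yields
$$n\operatorname{Var}_j(\tilde\mu)\ge\frac{w^2}{2a}+\frac{(1/2-w)^2}{2b_j}.$$
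If $w\ge1/4$, then $n\operatorname{Var}_0(\tilde\mu)\ge1/(32a)\ge V_0^*/(18a)$. Otherwise, $n\operatorname{Var}_1(\tilde\mu)\ge1/(32a^2)\ge V_1^*/(9a)$. ∎
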